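# First and Second-Order Approximations and Almost Everywhere Fréchet Differentiability in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on how large a set a mapping can have compact approximations without being differentiable. Let $X$ be a separable Banach space. If $X^*$ is separable, an arbitrary mapping of $X$ into a Banach space is Fréchet differentiable at every point where it has a norm-compact first-order approximation, outside an Aronszajn null set. The same holds for asymptotically compact approximations obeying a one-sided bound. This bound is automatic whenever the approximation disproves local weak efficiency through the necessary condition of Khanh and Tuan. If $X^*$ is not separable, the statement fails even for a real Lipschitz function and approximations which are segments. For real functions on $\ell^p$, $1\le p<\infty$, the analogue for compact second-order approximations holds if and only if $p>2$.

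**Key Words.** First and second-order approximations, asymptotical compactness, weak efficiency, Fréchet differentiability, Aronszajn null sets, Asplund spaces.

**AMS Classification.** 46G05, 49J50, 49J52, 90C29.

## 1. Introduction

Let $X\ne\{0\}$ and $Y$ be real Banach spaces with $X$ separable, let $S\subseteq X$, and let $C\ne Y$ be a convex cone in $Y$ with nonempty interior. For an arbitrary mapping $f:X\to Y$, consider the problem

$$\text{Min } f(x),\ \text{ s.t. } x\in S. \tag{1.1}$$

Khanh and Tuan [1, 2] obtained optimality conditions for (1.1) in which a derivative is replaced by a set of operators, namely an approximation in the sense of [3, 4]. The set must be asymptotically compact, either in norm or pointwise. Their examples treat individual points where $f$ is nondifferentiable, or even discontinuous. Our question is: *how large can the set of such points be for one mapping, if the approximation may be chosen freely at each point?*

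We prove the following, where "almost every" refers to Aronszajn null sets.

- If $X^*$ is separable, $f$ is Fréchet differentiable at almost every point where it has a compact, or more generally a one-sided asymptotically compact, first-order approximation (Theorem 3.1). Hence, outside one null set independent of $S$, the necessary condition [1, Theorem 3.3(i)] rejects exactly the points rejected by the Fréchet derivative (Corollary 3.2).
- This differentiability property characterizes the separability of $X^*$ (Corollary 3.7).
- For compact second-order approximations of real functions, the analogous property holds if $X^*$ is separable and every operator $X\to X^*$ is compact. It fails if $X^*$ is nonseparable or some operator $X\to\ell^2$ is noncompact (Theorems 4.1 and 4.2).

In the first result, $f$ need not be measurable and $Y$ need not have the Radon–Nikodým property. The approximations may consist of noncompact operators and may depend on the point in any way.

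The known theorems of Stepanov and Denjoy–Young–Saks type with Aronszajn null exceptional sets [5]-[8] give Gâteaux or Hadamard derivatives. Their hypotheses cannot give more, since $\ell^2$ has an equivalent norm which is Fréchet differentiable only on a null set [9]. Fréchet derivatives are obtained in [10] outside $\Gamma$-null sets, for Lipschitz mappings, at regular points where the Gâteaux derivative lies in a given separable space of operators. [8, Theorem 5.1] treats arbitrary real functions but requires all porous sets to be $\Gamma$-null, which excludes $\ell^2$. [11] passes from Gâteaux to Fréchet derivatives for Lipschitz mappings composed with a compact operator. For compact approximations, that passage fails at individual points (Example 3.5). As far as we know, it has not been observed that it holds outside a $\sigma$-directionally porous set in every space with separable dual.

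Section 2 contains definitions, quoted results and three lemmas. Sections 3 and 4 treat the first and the second order, respectively.

We write $B_X$ for the closed unit ball, $B_X(x,r)$ for an open ball, and $d(y,F)$ for the distance to a set. $L(X,Y)$ and $B(X,X,Y)$ are the spaces of continuous linear and bilinear mappings, and compactness in them refers to the norm. We put $A(h)=\{Mh:M\in A\}$, $B(h,h)=\{N(h,h):N\in B\}$ and

$$\Delta_xf(t,u)=\big(f(x+tu)-f(x)\big)/t .$$

$T(S,x)$ is the contingent cone. We fix $c^*\in Y^*$ with $\|c^*\|=1$ which is positive on $\operatorname{int}C$.

## 2. Preliminaries

**Definition 2.1** [3, 4].

(i) A nonempty set $A\subseteq L(X,Y)$ is a *first-order approximation* of $f$ at $x$ if $d(f(x+h)-f(x),A(h))=o(\|h\|)$.

(ii) Let $f$ be Fréchet differentiable at $x$ and $B\subseteq B(X,X,Y)$. The pair $(f'(x),B)$ is a *second-order approximation* of $f$ at $x$ if
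$$d\big(f(x+h)-f(x)-f'(x)h,\ B(h,h)\big)=o(\|h\|^2).$$
If $B$ can be taken to be a singleton, $f$ has a *second-order expansion* at $x$.

**Definition 2.2** [1]. A set $A\subseteq L(X,Y)$ is *asymptotically compact* if

(a) every bounded net in $A$ has a subnet converging in $L(X,Y)$;

(b) whenever $M_\alpha\in A$ and $\|M_\alpha\|\to\infty$, a subnet of $M_\alpha/\|M_\alpha\|$ converges to a nonzero operator.

The cone $A_\infty$ consists of the limits of $t_\alpha M_\alpha$ with $M_\alpha\in A$ and $t_\alpha\to0^+$. With pointwise convergence in place of norm convergence one obtains *asymptotically p-compact* sets, the cone p-$A_\infty$ and the closure p-cl$A$.

We say that an asymptotically compact first-order approximation $A$ of $f$ at $x\in S$ *rejects* $x$ if

$$\exists v\in T(S,x),\ \forall M\in\operatorname{cl}A\cup(A_\infty\setminus\{0\}),\quad Mv\in-\operatorname{int}C .$$

An asymptotically p-compact one *p-rejects* $x$ if the same holds with p-cl$A$ and p-$A_\infty$. Parts (i) and (ii) of [1, Theorem 3.3] say, respectively, that rejected and p-rejected points are not locally weakly efficient for (1.1).

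**Definition 2.3.** A set $A\subseteq L(X,Y)$ is *one-sided* if there are an open ball $U\subseteq X$ and $b>0$ such that

$$\|M\|\le b-\langle c^*,Mu\rangle,\qquad \forall M\in A,\ \forall u\in U. \tag{2.1}$$

Bounded sets are one-sided. By the next lemma, so is every approximation which rejects or p-rejects a point.

**Lemma 2.4.** *Let $A$ be asymptotically compact and $\langle c^*,Mv\rangle<0$ for all $M\in A_\infty\setminus\{0\}$. Then (2.1) holds with $U$ centered at a positive multiple of $v$. The same is true with "p-compact" and* p-$A_\infty$.

*Proof.* There is $n$ such that $\langle c^*,Mv\rangle\le n-\|M\|/n$ for all $M\in A$. Otherwise, choose $M_n\in A$ violating this inequality. Then $\|M_n\|\to\infty$, and a subnet of $M_n/\|M_n\|$ converges (pointwise, respectively) to some $M\neq0$ with $\langle c^*,Mv\rangle\ge0$, a contradiction. Now take $U=B_X(2nv,1)$ and $b=2n^2$. □

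**Definition 2.5** (see [12]).

(i) A Borel set in $X$ is *Aronszajn null* if, for each sequence $(e_j)$ with dense span, it is a union of Borel sets $E_j$ such that $E_j$ is Lebesgue null on every line parallel to $e_j$. Subsets of such sets are called *null*.

(ii) A set $R\subseteq X$ is *directionally porous* if for each $x\in R$ there are $w\ne0$ and $\eta>0$ such that $R\cap B_X(x+tw,\eta t)=\emptyset$ for arbitrarily small $t>0$. Countable unions of such sets are *$\sigma$-directionally porous*. They are null.

(iii) $f$ is *Hadamard differentiable* at $x$, with derivative $f'(x)\in L(X,Y)$, if $\Delta_xf(t,u')\to f'(x)u$ as $(t,u')\to(0^+,u)$, for each $u\in X$. Taking $u=0$ shows that $f$ is then *calm* at $x$, i.e. $f(x+h)-f(x)=O(\|h\|)$.

**Proposition 2.6.**

(i) [8, Theorem 5.3]. *Any $g:X\to\mathbb R$ is Hadamard differentiable at almost every $x$ for which there are $v,v'\in X$ with*
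$$\limsup_{(t,u)\to(0^+,v)}\Delta_xg(t,u)<\infty,\qquad \liminf_{(t,u)\to(0^+,v')}\Delta_xg(t,u)>-\infty .$$

(ii) [7, Corollary 3.9]. *Any $f:X\to Y$ is Hadamard differentiable at almost every $x$ at which $\lim_{(t,u')\to(0^+,u)}\Delta_xf(t,u')$ exists for all $u$ in a set with dense span (the set may depend on $x$).*

(iii) [5], [6, Theorem 3.13]. *If $Y$ has the Radon–Nikodým property, any $f:X\to Y$ is Hadamard differentiable at almost every point where it is calm.*

These exceptional sets, and the $\sigma$-directionally porous sets, belong to the class $\tilde{\mathcal C}$ of [13]. So the exceptional sets in our positive results are also $\Gamma$-null, see [8, Section 2.3].

The next lemma is in the spirit of the separating vector theorems for spaces of operators [14].

**Lemma 2.7.** *Let $K\subseteq L(X,Y)$ be compact. For a dense set of $v\in X$, every $M\in K$ with $Mv=0$ is a compact operator.*

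*Proof.* Let $\chi(M)$ be the infimum of those $r$ for which $M(B_X)\subseteq Q+rB_Y$ with some compact $Q$. Then $\chi(M)=0$ if and only if $M$ is compact. By the Lindelöf property, the noncompact members of $K$ are covered by countably many compact sets
$$K'=\{M\in K:\|M-M_0\|\le\chi(M_0)/2\},\qquad M_0\in K,\ \chi(M_0)>0 .$$
The set $O=\{v: Mv\ne0,\ \forall M\in K'\}$ is open. By Baire's theorem it suffices to show that $O$ is dense.

Given $v\in X$ and $\delta>0$, the set $Q=-\delta^{-1}K'(v)$ is compact. Hence some $z\in B_X$ has $d(M_0z,Q)>\chi(M_0)/2$. Then $Mz\notin Q$ for all $M\in K'$, so $v+\delta z\in O$. □

Our main tool says that, at most points, a value approached by a rescaled remainder is also approached in every translated position. This resembles the translation invariance of tangent measures [15]. The use of directional porosity follows [13, 7].

**Lemma 2.8.** *Let $X^*$ be separable, $Y_0$ a separable Banach space, $k\in\{1,2\}$ and $H\subseteq X$. Let $f$ and $P_x$, $x\in H$, map $X$ into $Y_0$, and put*
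$$\rho_x(t,u)=t^{-k}(f-P_x)(x+tu).$$
*Assume the following.*

(T) *For all $w\in X$ and $\varepsilon>0$, $H$ is a countable union of sets $H'$ with this property: for each $x\in H'$ there is $\eta>0$ such that $\|P_{x'}(q)-P_x(q)\|\le\varepsilon t^k$ whenever $0<t<\eta$, $x'\in H'\cap B_X(x-tw,\eta t)$ and $\|q-x\|\le t$.*

*Then there is a $\sigma$-directionally porous set $E_0$ such that the following assertions hold for all $x\in H\setminus E_0$, $t_n\to0^+$, $u_n\in B_X$ and $y_n:=\rho_x(t_n,u_n)$.*

(a) *Suppose that for each $\varepsilon>0$ there are $w\in X$, $\delta>0$ and a finite set $F\subseteq Y_0$ with*
$$d(\rho_x(t,w+u),F)<\varepsilon\qquad\text{for }0<t\le\delta,\ \|u\|\le2. \tag{2.2}$$
*Then $(y_n)$ has a convergent subsequence.*

(b) *If $y_n\to y$, then for each $z\in X$ there are $s_n\to0^+$ and $z_n\to z$ weakly such that $\rho_x(s_n,z_n)\to y$.*

*Proof.* Say that $x\in H$ *visits* $(W,V)$ if, for arbitrarily small $t>0$, there is $u\in W$ with $\rho_x(t,u)\in V$. Fix $W\subseteq B_X$, $V\subseteq Y_0$, $w\ne0$ and $\varepsilon>0$, and put
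$$W'=w+W+\varepsilon B_X,\qquad V'=V+\varepsilon B_{Y_0}.$$

We first show that the points visiting $(W,V)$ but not $(W',V')$ form a $\sigma$-directionally porous set. For $H'$ from (T) and $m\in\mathbb N$, let $R$ consist of those $x\in H'$ which visit $(W,V)$ and satisfy $\rho_x(t,u)\notin V'$ for all $t<1/m$ and $u\in W'$. These countably many sets cover the points in question.

Let $x\in R$ and take $\eta\le\varepsilon$ as in (T). There are arbitrarily small $t<\min\{\eta,1/m\}$ with $\rho_x(t,u)\in V$ for some $u\in W$. Suppose $x'\in R\cap B_X(x-tw,\eta t)$. Then $u':=u+(x-x')/t$ belongs to $W'$ and $x'+tu'=x+tu$. By (T), $\rho_{x'}(t,u')\in V'$, which contradicts $x'\in R$. Thus $R$ is directionally porous.

Now take countable dense sets $D\subseteq X\setminus\{0\}$, $D_0\subseteq Y_0$ and $\{\varphi_j\}\subseteq B_{X^*}$. Consider the countably many pairs $(W,V)$ of the forms
$$\big(B_X,\ \{y:d(y,F)\ge2/m\}\big), \tag{2.3}$$
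$$\big(\{u\in B_X:|\varphi_j(u-a)|<1/m,\ \forall j\le m\},\ B_{Y_0}(e,1/m)\big), \tag{2.4}$$
where $F\subseteq D_0$ is finite, $a\in D$, $e\in D_0$ and $m\in\mathbb N$. Let $E_0$ be the union of the above exceptional sets over these pairs, $w\in D$ and rational $\varepsilon>0$. By density, if $x\in H\setminus E_0$ visits one of these pairs, then it visits $(W',V')$ for all $w\in X$ and $\varepsilon>0$.

(a) Take (2.2) with $\varepsilon=1/m$. We may assume $F\subseteq D_0$. If $d(y_n,F)\ge2/m$ for infinitely many $n$, then $x$ visits (2.3). It therefore visits $(w+2B_X,\{y:d(y,F)\ge1/m\})$, contrary to (2.2). Hence $\{y_n\}$ is totally bounded.

(b) Passing to a subsequence, assume that $\varphi_j(u_n)$ converges for each $j$. Given $m$, choose $a\in D$ with $\|a\|\le2$ close to $u_n$ for a large $n$, and $e\in D_0$ with $\|e-y\|<1/m$. Then $x$ visits (2.4). Using $w=z-a$ and $\varepsilon=1/m$, we find $s_m<1/m$ and $z_m$ such that
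$$\|z_m-z\|\le4,\qquad |\varphi_j(z_m-z)|\le2/m\ \ (j\le m),\qquad \|\rho_x(s_m,z_m)-y\|\le3/m .$$
These sequences are as required. □

## 3. First-order approximations

### 3(a). Differentiability almost everywhere

**Theorem 3.1.** *Let $X$ be separable and $f:X\to Y$ be arbitrary.*

(i) *$f$ is Hadamard differentiable at almost every point where it has a one-sided asymptotically p-compact first-order approximation.*

(ii) *Assume that $X^*$ is separable. Let $E$ be the set of points where $f$ has a one-sided asymptotically compact (for instance, a compact) first-order approximation. The points of $E$ at which $f$ is Hadamard but not Fréchet differentiable form a $\sigma$-directionally porous set. Hence $f$ is Fréchet differentiable at almost every point of $E$.*

*Proof.* We first reduce to the case where $f$ has separable range. Consider the balls of $X$ with rational radii and centers in a countable dense set. Whenever $f$ maps such a ball within a rational distance $\eta$ of some separable subset of $Y$, select one such subset for this ball and this $\eta$. The closed span $Y_0$ of the selected sets is separable.

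Let $A$ be an asymptotically p-compact approximation at $x$. The sets $\{Mu:M\in A,\|M\|\le r\}$ are relatively compact, so $A(X)$ is separable. Given $\varepsilon>0$ and a small $h\neq 0$, one of our balls contains $x$ and $x+h$ and lies in $B_X(x,4\|h\|)$. Its image is within $4\varepsilon\|h\|$ of $f(x)+A(X)$. It follows that $f(x)\in Y_0$ and $d(f(x+h),Y_0)=o(\|h\|)$.

Choose $f_0:X\to Y_0$ with $\|f(q)-f_0(q)\|\le2d(f(q),Y_0)$ for all $q$. At each such $x$, the mappings $f$ and $f_0$ have the same approximations and derivatives. So we assume $f(X)\subseteq Y_0$.

(i) Let $A$ be such an approximation at $x$, satisfying (2.1). We can choose $M(t,u)\in A$ with
$$\Delta_xf(t,u)-M(t,u)u\to0\quad(t\to0^+),$$
uniformly for $u$ in bounded sets. For $g=c^*\circ f$ and $u\in U$, (2.1) gives
$$\Delta_xg(t,u)\le b+o(1),\qquad \Delta_xg(t,-u)\ge-b+o(1).$$
By Proposition 2.6(i), after discarding a null set, $g$ is calm at $x$. Then (2.1) shows that $M(t,u)$, and hence $\Delta_xf(t,u)$, is bounded for $u\in U$ and small $t$.

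Let $(y_j^*)$ separate the points of $Y_0$. By Proposition 2.6(i) again, after discarding another null set, every $y_j^*\circ f$ is Hadamard differentiable at $x$. If $(t_n,u_n)\to(0^+,u)$ with $u\in U$, the sequence $\Delta_xf(t_n,u_n)=M(t_n,u_n)u+o(1)$ is relatively compact. Its cluster points lie in $Y_0$ and are determined by the numbers $(y_j^*\circ f)'(x)u$. So the limit in Proposition 2.6(ii) exists for all $u\in U$, and (i) follows.

(ii) Let $H$ be the set of points of $E$ where $f$ is Hadamard differentiable. For $x\in H$ put $P_x(q)=f(x)+f'(x)(q-x)$, and define $\rho_x$ as in Lemma 2.8 with $k=1$. Subtracting $f'(x)$ from the given approximation preserves asymptotical compactness and one-sidedness. Thus, for each $x\in H$, there is an asymptotically compact $A$ satisfying (2.1) with
$$d(\rho_x(t,u),A(u))\to0\quad(t\to0^+),\ \text{ uniformly for $u$ in bounded sets.} \tag{3.1}$$
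Let $D\subseteq X$ and $D_0\subseteq Y_0$ be countable dense sets.

*Step 1. For each $x\in H$ and $\varepsilon>0$, (2.2) holds with some $w\in D$, $F\subseteq D_0$ and rational $\delta$.*

The set $K=\operatorname{cl}\{M\in A:\|M\|\le b+1\}$ is compact. By Lemma 2.7 there is $v\in U$ such that $K_0=\{M\in K:Mv=0\}$ consists of compact operators. By compactness there is $\eta\in(0,1)$ such that each $M\in K$ with $\|Mv\|\le\eta$ is within $\varepsilon/6$ of a member of $K_0$. By Hadamard differentiability there is $\sigma>0$ such that $v+3\sigma B_X\subseteq U$, $3\sigma(b+1)\le\eta/2$ and
$$\|\rho_x(s,z)\|\le\eta/4\qquad\text{for }0<s<\sigma,\ \|z-v\|\le3\sigma .$$

Put $w=v/\sigma$. For $\|u\|\le3$ and $z=v+\sigma u$ we have $\rho_x(t,w+u)=\sigma^{-1}\rho_x(t/\sigma,z)$. For all small $t$, independently of $u$, (3.1) gives $M\in A$ with
$$\|\rho_x(t/\sigma,z)-Mz\|\le\min\{\eta/4,\sigma\varepsilon/2\}.$$
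Then $\|Mz\|\le\eta/2$. By (2.1), $M\in K$, and therefore $\|Mv\|\le\eta$. So $\|M-M_0\|\le\varepsilon/6$ for some $M_0\in K_0$, and
$$\|\rho_x(t,w+u)-Mw-M_0u\|\le\varepsilon .$$

The set $K(w)+K_0(3B_X)$ is relatively compact, since $K_0$ is a compact set of compact operators. Hence these values of $\rho_x$ are covered by finitely many balls of radius $2\varepsilon$. As they lie in $Y_0$, they are at distance less than $5\varepsilon$ from a finite subset of $D_0$. It remains to replace $\varepsilon$ by $\varepsilon/5$, and $w$ by a point of $D$ at distance at most 1 from it.

*Step 2. The set $\{f'(x):x\in H\}$ is norm separable.*

Fix $\varepsilon>0$. Split $H$ into countably many classes, each having the same data $w,F,\delta$ from Step 1 and diameter at most $\delta$. Let $x,x'$ be in one class, $a=(x-x')/\delta$ and $\|u\|\le1$. Since $x+\delta(w+u)=x'+\delta(w+u+a)$,
$$\rho_{x'}(\delta,w+u+a)-\rho_x(\delta,w+u)=y_0+(f'(x)-f'(x'))u,$$
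where $y_0$ does not depend on $u$. The left side is within $2\varepsilon$ of $\operatorname{span}F$. Comparing $u$ with $-u$, we see that $(f'(x)-f'(x'))u$ is within $2\varepsilon$ of some $y\in\operatorname{span}F$.

Choose finitely many norm-one functionals $y_i^*$ with $\|\cdot\|\le2\max_i|y_i^*(\cdot)|$ on $\operatorname{span}F$. Since $X^*$ is separable, we can split the class into countably many parts on which $\|y_i^*\circ(f'(x)-f'(x'))\|\le\varepsilon$ for all $i$. On each part $\|y\|\le6\varepsilon$, so $\|f'(x)-f'(x')\|\le8\varepsilon$. As $\varepsilon$ is arbitrary, separability follows.

*Step 3. Condition* (T) *holds.*

By Step 2, split $H$ into countably many sets $H'$ on which $\|f'(x)-f'(x')\|\le\varepsilon/(2\|w\|+4)$. For $x,x',q$ as in (T),
$$P_{x'}(q)-P_x(q)=t\rho_x\big(t,(x'-x)/t\big)+(f'(x')-f'(x))(q-x').$$
If $\eta\le1$, then $\|q-x'\|\le(\|w\|+2)t$, so the last term has norm at most $\varepsilon t/2$. The first term satisfies the same bound for small $\eta$, by Hadamard differentiability in the direction $-w$.

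*Step 4. $f$ is Fréchet differentiable at each $x\in H\setminus E_0$, with $E_0$ from Lemma 2.8.*

Otherwise there are $t_n\to0^+$ and $u_n\in B_X$ with $\inf_n\|\rho_x(t_n,u_n)\|>0$. By Step 1 and Lemma 2.8(a), we may assume $\rho_x(t_n,u_n)\to y\ne0$. Fix $v\in U$ and let $\lambda\ne0$ satisfy $\langle c^*,y\rangle/\lambda\ge0$. By Lemma 2.8(b) and (3.1), there are $z_n\to\lambda v$ weakly and $M_n\in A$ with $M_nz_n\to y$.

Suppose $\{M_n\}$ is unbounded. We may assume $\|M_n\|\to\infty$ and $M_n/\|M_n\|\to M$ in norm. Then $Mz_n\to0$, so $Mv=0$ by weak continuity. But (2.1) gives $1\le-\langle c^*,Mv\rangle$, a contradiction.

So we may assume $M_n\to M$ in norm. Then $y=\lambda Mv$, and (2.1) gives
$$\|M\|\le b-\langle c^*,y\rangle/\lambda\le b .$$
Thus $\|y\|\le|\lambda|\,b\|v\|$. Since $|\lambda|$ can be arbitrarily small, $y=0$, a contradiction.

The last assertion of (ii) now follows from (i). □

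**Corollary 3.2.** *There is a null set, depending only on $f$ and $C$, such that the following hold for every $S\subseteq X$ and every $x\in S$ outside it.*

(i) *If some approximation p-rejects $x$, then $f$ is Hadamard differentiable at $x$ and $f'(x)v\in-\operatorname{int}C$ for some $v\in T(S,x)$.*

(ii) *If $X^*$ is separable, some approximation rejects $x$ if and only if $f$ is Fréchet differentiable at $x$ and $f'(x)v\in-\operatorname{int}C$ for some $v\in T(S,x)$.*

*Proof.* Let $A$ reject (p-reject) $x$ by means of $v$. Differentiability outside a null set follows from Lemma 2.4 and Theorem 3.1. There are $M_n\in A$ with $M_nv\to f'(x)v$, and they are bounded by Lemma 2.4. Hence $f'(x)v=Mv$ for some $M$ in $\operatorname{cl}A$ (in p-cl$A$), so $f'(x)v\in-\operatorname{int}C$. For the converse in (ii), take $A=\{f'(x)\}$. □

The following examples show that the hypotheses and the exceptional set in Theorem 3.1(ii) are needed.

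**Example 3.3** (one-sidedness). Let $Y=\mathbb R$, $0\ne\varphi_0\in X^*$, and let $(\varphi_j)_{j\ge1}\subseteq B_{X^*}$ separate points. The set
$$A=\mathbb R\varphi_0\cup\{n^2\varphi_0+s\varphi_j:\ n\in\mathbb N,\ 1\le j\le n,\ |s|\le n\}$$
is asymptotically compact, with $A_\infty=\mathbb R\varphi_0$. Since $A(h)=\mathbb R$ for all $h\ne0$, it is a first-order approximation of every real function at every point.

**Example 3.4** (norm compactness). Let $X=S=\ell^2$, $Y=\mathbb R$, $C=\mathbb R_+$, and let $f$ be the norm from [9], which is Fréchet differentiable only on a null set. For $x\ne0$, the mean value theorem for convex functions shows that
$$A=\{\xi\in X^*:\ \xi\le f,\ \xi(x)\ge f(x)/2\}$$
is a first-order approximation at $x$. It is weak* compact and p-rejects $x$, with $v=-x$. Thus [1, Theorem 3.3(ii)] rejects every nonoptimal point. By Corollary 3.2, part (i) of that theorem rejects almost none, whatever approximations are chosen.

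**Example 3.5** (the exceptional set). On $\ell^2$ put
$$f(x)=\sup_{n\ge2}\big(2^{-n-1}-\|x-2^{-n}(e_1+e_n)\|\big)^+ .$$
Then $f$ is Lipschitz and $0\le f(x)\le|x_1|$, so the segment $[-e_1,e_1]$ is a first-order approximation at 0. The $n$th term is nonzero at $tu$ only if $|u_n|>|u_1|/3>0$. For fixed $u$ this holds for finitely many $n$, so $f$ has Hadamard derivative 0 at 0. The points $2^{-n}(e_1+e_n)$ show that this is not a Fréchet derivative.

### 3(b). Nonseparable dual case

The next construction uses a splitting of functionals of the kind introduced by Stegall [16].

**Theorem 3.6.** *Let $X$ be separable, $X^*$ nonseparable, and $K\subseteq X$ nonempty, compact and totally disconnected. There is a 1-Lipschitz $f:X\to[0,\infty)$ vanishing on $K$ such that, for each $x\in K$:*

(a) *for some $\varphi_x\in B_{X^*}$, the segment $[-\varphi_x,\varphi_x]$ is a first-order approximation of $f$ at $x$;*

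(b) *$\limsup_{h\to0}f(x+h)/\|h\|>0$, so $f$ is not Fréchet differentiable at $x$.*

*Proof.* By Riesz's lemma, the unit sphere of $X^*$ contains an uncountable set with mutual distances greater than $1/2$. The ball $B_{X^*}$ is weak* compact and metrizable. Removing countably many points, we obtain such a set $\Phi$ without weak* isolated points. Hence each $\varphi\in\Phi$ can be approximated, uniformly on any compact subset of $X$, by other members of $\Phi$.

We construct locally constant maps $K\ni x\mapsto\varphi^n_x\in\Phi$, numbers $r_n>0$ and finite sets $Z_n\subseteq X$. Start with a constant $\varphi^1$ and $r_0=1$. Given $\varphi^n$, call its finitely many level sets the *$n$-cells*. Choose $r_n\le r_{n-1}/2$ so that distinct $n$-cells are at distance at least $(n+3)r_n$.

Let $P$ be an $n$-cell, on which $\varphi^n_x=\varphi$. Take a finite $r_n$-net in $P$ and move each of its points by at most $r_n$, to obtain a set $W$ with $\varphi(W)\subseteq r_n\mathbb Z$. Choose $\psi\in\Phi\setminus\{\varphi\}$ with
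$$|\psi-\varphi|\le r_n/100\quad\text{on }K\cup W\cup Z_1\cup\dots\cup Z_{n-1}, \tag{3.2}$$
and $w\in B_X$ with $(\psi-\varphi)(w)=1/2$. Put $Z_P=W+r_nw$, and let $Z_n$ be the union of the $Z_P$ over all $n$-cells. Each point of $Z_P$ is within $2r_n$ of $P$, and each point of $P$ is within $3r_n$ of $Z_P$.

For $x\in P$ put $\alpha(x)=\varphi(w)-\varphi(x)/r_n$. For every $q\in Z_P$,
$$\frac{\varphi(q-x)}{r_n}\in\alpha(x)+\mathbb Z,\qquad \frac{\psi(q-x)}{r_n}\in\alpha(x)+\frac12+\mathbb Z+\Big[-\frac1{50},\frac1{50}\Big].$$
The relatively open sets $\{d(\alpha,\mathbb Z)>1/5\}$ and $\{d(\alpha+1/2,\mathbb Z)>1/5\}$ cover $P$. Since $P$ is compact and totally disconnected, it splits into two clopen parts contained in these sets, respectively. Put $\varphi^{n+1}_x=\varphi$ on the first part and $\varphi_x^{n+1}=\psi$ on the second. Then
$$|\varphi_x^{n+1}(q-x)|\ge(1/5-1/50)\,r_n,\qquad x\in P,\ q\in Z_P .$$

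Let $\varphi_x$ be a weak* cluster point of $(\varphi^n_x)$. By (3.2), the later steps change the left side by at most $\sum_{m>n}r_m/50\le r_n/50$. Hence, for every $n$-cell $P$,
$$|\varphi_x(q-x)|\ge r_n/7,\qquad x\in P,\ q\in Z_P. \tag{3.3}$$

Define
$$f(z)=\sup_{n\in\mathbb N,\ q\in Z_n}\big(r_n/7-\|z-q\|\big)^+ .$$
Let $x\in K$ and consider one term of this supremum at $z=x+h$. If $q$ comes from the $n$-cell containing $x$, the term is at most $|\varphi_x(h)|$ by (3.3). If $q$ comes from another $n$-cell and the term is nonzero, then $\|h\|>nr_n$, so the term is at most $\|h\|/n$. Therefore, for every $m$,
$$0\le f(x+h)\le\max\{|\varphi_x(h)|,\ \|h\|/m\}\qquad\text{whenever }\|h\|<r_m .$$
This gives $f(x)=0$ and (a). For each $n$ there is $q\in Z_n$ with $\|q-x\|\le3r_n$ and $f(q)\ge r_n/7$. This gives (b), since a derivative at the minimizer $x$ would be 0. □

**Corollary 3.7.** *For a separable Banach space $X$ the following are equivalent.*

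(i) *$X^*$ is separable.*

(ii) *Every mapping of $X$ into a Banach space is Fréchet differentiable at almost every point where it has a compact first-order approximation.*

(iii) *Every real Lipschitz function on $X$ is Fréchet differentiable at almost every point which is rejected, for $S=X$ and $C=\mathbb R_+$, by an approximation that is a segment.*

*Proof.* Theorem 3.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Suppose $X^*$ is nonseparable. Take a sequence $(e_j)$ with dense span, admitting biorthogonal functionals, and such that $\sum\|e_j\|<\infty$. Let $I\subseteq[0,1]$ be a Cantor set of positive measure.

The set $K=\{\sum t_je_j:t_j\in I\}$ is homeomorphic to $I^{\mathbb N}$, so it is compact and totally disconnected. It carries the image of the product of the normalized Lebesgue measures on $I$. By Fubini's theorem this probability vanishes on Aronszajn null sets, so $K$ is not null.

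Take $f$ from Theorem 3.6, and take $\xi\in X^*$ and $v\in B_X$ with $\xi(v)<-1$. For the function $f+\xi$, each $x\in K$ is rejected by $[\xi-\varphi_x,\xi+\varphi_x]$ and is not a point of Fréchet differentiability. So (iii) fails. □

## 4. Second-order approximations

We work in the differentiable case of [1, Subsection 4(a)]. In finite dimensions the next theorem is classical, cf. [17]. For convex functions on $\ell^p$, $p>2$, second-order expansions on a dense set were recently obtained in [18], also using the compactness of operators into the dual. Here $f$ is arbitrary, and the conclusion holds almost everywhere on the set where compact approximations exist.

**Theorem 4.1.** *Assume that $X^*$ is separable and that every continuous linear operator $X\to X^*$ is compact. Then any $f:X\to\mathbb R^m$ has a second-order expansion at almost every point $x$ where it has a second-order approximation $(f'(x),B)$ with $B$ compact.*

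*Proof.* Working with components, assume $m=1$. The set of points in question is a countable union of sets $G$ for which there is $L>0$ with $\operatorname{diam}G<1/(2L)$ and
$$|f(x+h)-f(x)-f'(x)h|\le L\|h\|^2,\qquad x\in G,\ \|h\|<1/L. \tag{4.1}$$
Fix one such $G$. Let $x,x'\in G$ and $\|h\|=\|x-x'\|$. Applying (4.1) from $x$ to $x+h$, from $x'$ to $x+h$, and from $x'$ to $x$ gives $|(f'(x)-f'(x'))h|\le6L\|h\|^2$. So $g:=f'$ is Lipschitz on $G$.

Extend $g$ continuously to $\operatorname{cl}G$. Then extend it to $X$ by $g(z)=g(\pi z)$, where $\pi z\in\operatorname{cl}G$ and $\|\pi z-z\|\le2d(z,G)$. The extension is calm at each point of $G$. A separable dual has the Radon–Nikodým property. So, by Proposition 2.6(iii), both $g$ and $d(\cdot,G)$ are Hadamard differentiable on a set $H\subseteq G$ with $G\setminus H$ null.

Let $x\in H$ and put $\beta_x(w,u)=\langle g'(x)w,u\rangle$. The derivative of $d(\cdot,G)$ at $x$ is zero. Hence, for all $w\in X$ and $t_n\to0^+$, there are $x_n\in G$ with $(x_n-x)/t_n\to w$. We claim that $\beta_x$ is symmetric and that, for all such sequences,
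$$t_n^{-2}\big(f(x_n)-f(x)-g(x)(x_n-x)\big)\to\tfrac12\beta_x(w,w). \tag{4.2}$$

Take any chain $0=w_0,w_1,\dots,w_p=w$. Choose $x_n^i\in G$ with $(x_n^i-x)/t_n\to w_i$, $x_n^0=x$ and $x_n^p=x_n$. The left side of (4.2) is bounded. Summing (4.1) over consecutive pairs shows that each of its cluster points $\ell$ satisfies
$$\Big|\ell-\sum_{i<p}\beta_x(w_i,w_{i+1}-w_i)\Big|\le L\sum_{i<p}\|w_{i+1}-w_i\|^2 .$$
Fine subdivisions of the segment $[0,w]$ give (4.2). For $w=a+a'$, fine subdivisions of the polygon through $0,a,w$ give
$$\ell=\tfrac12\beta_x(a,a)+\beta_x(a,a')+\tfrac12\beta_x(a',a').$$
Comparing the two values of $\ell$ yields $\beta_x(a,a')=\beta_x(a',a)$, and the claim is proved.

Put $P_x(q)=f(x)+g(x)(q-x)+\frac12\beta_x(q-x,q-x)$. For $x,x'\in H$, symmetry gives
$$\begin{aligned}P_{x'}(q)-P_x(q)={}&[f(x')-P_x(x')]+[g(x')-g(x)-g'(x)(x'-x)](q-x')\\&+\tfrac12(\beta_{x'}-\beta_x)(q-x',q-x').\end{aligned}$$
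The compact operators $X\to X^*$ form a separable space, because $X^*$ is separable. So, given $w$ and $\varepsilon$, we can split $H$ into countably many sets on which $\|\beta_{x'}-\beta_x\|\le\varepsilon/(\|w\|+2)^2$. In the situation of (T), with $\eta\le1$, the last term is then at most $\varepsilon t^2/2$ in absolute value. For small $\eta$ the first two terms together satisfy the same bound, by (4.2) and the Hadamard differentiability of $g$. Thus Lemma 2.8 applies with $k=2$.

Let $x\in H\setminus E_0$ and suppose that $P_x$ is not a second-order expansion. By (4.1) there are $t_n\to0^+$ and $u_n\in B_X$ with $\rho_x(t_n,u_n)\to y\ne0$. Lemma 2.8(b), with $z=0$, gives a weakly null sequence $(z_n)$ and $N_n\in B$ such that
$$N_n(z_n,z_n)-\tfrac12\beta_x(z_n,z_n)\to y .$$
We may assume $N_n\to N$ in norm. The forms $N$ and $\beta_x$ are given by compact operators, so the left side tends to 0, a contradiction. □

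**Theorem 4.2.** *Let $X$ be separable. The conclusion of Theorem 4.1 fails for real functions in each of the following cases.*

(i) *There is a noncompact continuous linear operator $J:X\to\ell^2$.*

(ii) *$X^*$ is nonseparable.*

*Proof.* (i) We transfer a type of example which is well known in $\ell^2$, cf. [19, 20]. Since $J$ is noncompact, there are a bounded sequence $(u_i)$ in $X$ and an orthonormal sequence $(e_i)$ in $\ell^2$ with $\|Ju_i-e_i\|\to0$. Put $f(x)=\sum_i(\langle Jx,e_i\rangle^+)^2$.

The remainder $R_x(h)=f(x+h)-f(x)-f'(x)h$ lies in $[0,\|Jh\|^2]$. So the segment $B=\{s\langle J\cdot,J\cdot\rangle:0\le s\le1\}$ gives a second-order approximation at every $x$. Since $\langle Jx,e_i\rangle\to0$, for each $t>0$ we have $R_x(tu_i)\to t^2$ and $R_x(-tu_i)\to0$. An expansion would force $R_x(h)-R_x(-h)=o(\|h\|^2)$, so there is none at any point.

(ii) Take the non-null set $K$ from the proof of Corollary 3.7 and $f$ from Theorem 3.6. At each $x\in K$, the function $f^2$ has the second-order approximation $(0,\{s\,\varphi_x\otimes\varphi_x:0\le s\le1\})$. At almost every $x\in K$, $f$ has Hadamard derivative 0. At such a point an expansion of $f^2$ would have zero quadratic term, contrary to Theorem 3.6(b). □

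**Corollary 4.3.** *The conclusion of Theorem 4.1 holds for $X=c_0$. For $X=\ell^p$, $1\le p<\infty$, it holds if and only if $p>2$.*

*Proof.* For $c_0$ and for $p>2$, the dual is separable and every operator $X\to X^*$ is compact by Pitt's theorem. For $p\le2$, the inclusion $\ell^p\to\ell^2$ is noncompact. □

**Remark 4.4.**

(i) On $\ell^2$, compact first-order approximations go beyond the Fréchet derivative only on a null set. In contrast, compact second-order approximations may exist everywhere while second-order expansions exist nowhere.

(ii) Unlike Corollary 3.7, Theorems 4.1 and 4.2 do not give a characterization. We leave open the case where $X^*$ is separable, all operators $X\to\ell^2$ are compact, and some operator $X\to X^*$ is not.

## References

1. Khanh P-Q, Tuan N-D (2008) First and second-order approximations as derivatives of mappings in optimality conditions for nonsmooth vector optimization, Appl Math Optim 58: 147-166
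2. Khanh P-Q, Tuan N-D (2006) First and second-order optimality conditions using approximations for nonsmooth vector optimization in Banach spaces, J Optim Theory Appl 130: 289-308
3. Jourani A, Thibault L (1993) Approximations and metric regularity in mathematical programming in Banach spaces, Math Oper Res 18: 390-401
4. Allali K, Amahroq T (1997) Second-order approximations and primal and dual necessary optimality conditions, Optim 40: 229-246
5. Duda J (2008) On Gâteaux differentiability of pointwise Lipschitz mappings, Canad Math Bull 51: 205-216
6. Zajíček L (2015) Hadamard differentiability via Gâteaux differentiability, Proc Amer Math Soc 143: 279-288, arXiv:1210.4715
7. Zajíček L (2014) Gâteaux and Hadamard differentiability via directional differentiability, J Convex Anal 21: 703-713, arXiv:1211.2604
8. Zajíček L (2015) Properties of Hadamard directional derivatives: Denjoy-Young-Saks theorem for functions on Banach spaces, J Convex Anal 22: 161-176, arXiv:1308.2415
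9. Matoušek J, Matoušková E (1999) A highly non-smooth norm on Hilbert space, Israel J Math 112: 1-27
10. Lindenstrauss J, Preiss D (2003) On Fréchet differentiability of Lipschitz maps between Banach spaces, Ann of Math 157: 257-288
11. Bachir M, Flores G, Tapia-García S (2019) Compact and limited operators, arXiv:1910.07362
12. Benyamini Y, Lindenstrauss J (2000) Geometric nonlinear functional analysis, Vol. 1, Amer Math Soc, Providence
13. Preiss D, Zajíček L (2001) Directional derivatives of Lipschitz functions, Israel J Math 125: 1-27
14. Larson D-R (1988) Reflexivity, algebraic reflexivity and linear interpolation, Amer J Math 110: 283-299
15. Preiss D (1987) Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, Ann of Math 125: 537-643
16. Stegall C (1975) The Radon-Nikodym property in conjugate Banach spaces, Trans Amer Math Soc 206: 213-223
17. Calderón A-P, Zygmund A (1961) Local properties of solutions of elliptic partial differential equations, Studia Math 20: 171-225
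18. Wang Z (2026) Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623
19. Borwein J-M, Noll D (1994) Second order differentiability of convex functions in Banach spaces, Trans Amer Math Soc 342: 43-81
20. Deville R, El Haddad E (1995) The subdifferential of the sum of two functions in Banach spaces II. Second order case, Bull Austral Math Soc 51: 235-248
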